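# Logarithmically Many Devices Turn Staleness Into Acceleration: A Near-Sharp Threshold for Asynchronous Gradient Descent on Smooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stale gradients are often said to act as momentum. If they do, a federated scheduler can save energy by reducing the number of updates as well as their price. We determine how many devices this takes, up to a $\log\log N$ factor, where $N$ is the number of updates. The devices compute exact gradients of a common smooth convex objective. The server takes plain gradient steps, with lags and nonnegative step sizes fixed in advance, and a device may upload repeatedly from one downloaded model. With $o(\log N/\log\log N)$ devices, the optimal worst-case error is $N^{-\rho+o(1)}$, where $\rho=\log_2(1+\sqrt2)\approx1.27$. This is the exponent of a single device, however long the lags are. With $c\log N$ devices, for any $c>0$, the exponent is strictly larger. With $\omega(\log N)$ devices, an explicit schedule reaches $N^{-2+o(1)}$, the optimal exponent of first-order methods.**

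***Index Terms*—Asynchronous federated learning, energy efficiency, staleness, implicit momentum, lower bounds.**

## I. Introduction

The energy of a training job is the number of gradient computations times the price of each. Wang and Wu [1] lower the price by co-executing training with foreground applications. Waiting for an application makes updates stale, so their scheduler keeps staleness within a budget. They also point to an unresolved issue: staleness resembles momentum [2], but it is unclear when it accelerates training and when it destabilizes it.

We study this issue for their server rule, which subtracts a nonnegative multiple of a possibly stale gradient. A stale gradient needs a device that holds the old model. We therefore allow arbitrary lags and limit only the number $M$ of devices. Throughout, gradients are exact, the devices share one smooth convex objective, and the schedule is predetermined. Our contributions are as follows.

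1) We construct schedules in which $\omega(\log N)$ devices achieve error $N^{-2+o(1)}$ and $c\log N$ devices beat the exponent $\rho$ (Theorem 1). These schedules let a device upload several times per download.
2) We prove that, for every $\delta>0$ and large $N$, every $M$-device schedule has worst-case error at least $N^{-\rho-\delta}(\log N)^{-C_\delta M}$ (Theorem 2). This holds with or without repeated uploads.
3) We deduce that the energy needed for error $\varepsilon$ falls from about $\varepsilon^{-0.786}$ to about $\varepsilon^{-1/2}$ as $M$ passes roughly $\log(1/\varepsilon)$ (Corollary 2).

## II. Background

### A. Energy and Asynchrony

Most analyses treat staleness as a loss to be contained [1], [3], [4]. In the queueing analysis of [5], the energy-optimal concurrency is one. Accelerated methods for delayed gradients use explicit momentum [6]. Mitliagkas et al. [2] show that geometric staleness gives the *expected* update the form of a momentum step, which does not by itself yield a worst-case rate. Reusing a device's last gradient is standard in methods such as MIFA [7].

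### B. Acceleration Without Momentum

Momentum gives the optimal error $\Theta(N^{-2})$ [8], [9]. Without momentum or lag, the silver step sizes give $O(N^{-\rho})$ [10]; see also the concatenation rules of [11], [12]. Following [13], [14], Ye and Liu [15] proved that $\rho$ is optimal for predetermined nonnegative steps. Jeong and Hong [16] made this sharp, even for real steps. These results concern $M=1$. When a scheduler chooses the lags of $M\ge2$ devices, we know of no earlier lower bound beyond $N^{-2}$.

We borrow several ideas.

- The scalar coefficients in Section V follow lemniscate acceleration [17], and nesting accelerated methods is familiar from Catalyst [18].
- Section VI uses the chain of local functions of [14], and the bending and shut-off ideas of [15].
- Lemma 4 is a version of the extremal argument in [14], [15].
- The timers adapt classical max-type hard functions [9], [19].

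The new ingredients are a way to nest accelerated routines while holding few gradients, hard functions that tolerate lag, and an induction on the number of devices.

## III. Motivation

Two informal observations guide the proofs.

*Observation 1 (Tilting):* A device that keeps an old model can exert a constant force on all later training.

*Explanation:* Adding its gradient to every step amounts to training on $f$ plus a linear function. Every guarantee for convex functions still applies. Acceleration at one time scale can thus be placed on top of acceleration at finer scales, using a constant number of devices per scale.

*Observation 2 (Scarcity):* While a device holds an old model, the finer scales have one device fewer.

*Explanation:* A run of length $N$ has about $\log N$ scales. A much smaller pool must leave most of them unaccelerated.

## IV. System Model

Let $f$ be convex and $L$-smooth, with a minimizer $x_*$. The server performs

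$$x_{k+1}=x_k-\frac{h_k}{L}\nabla f(x_{d(k)}),\qquad h_k\ge0,\quad 0\le d(k)\le k<N. \tag{1}$$

Update $k$ is *born* at $d(k)$ and *lands* at $k$. Its lag is $k-d(k)$.

*Definition 1 (Devices):* The copy $x_j$ is *held* at time $k\ge j$ if some update $l\ge k$ has $d(l)=j$. A schedule $(h_k,d(k))_{k<N}$ *uses $M$ devices* if at most $M$ copies are held at any time.

*Definition 2 (Optimal Error):* The infimum below is over $M$-device schedules, and the supremum is over all dimensions, objectives and starting points:

$$R(N,M)=\inf\,\sup\ \frac{f(x_N)-f(x_*)}{L\|x_0-x_*\|^2}.$$

Every update is charged as one gradient computation, even if it repeats an earlier one. Between consecutive downloads, uploads from the same copy can be merged. A schedule with $Q$ downloads therefore needs at most $MQ$ updates.

## V. Scheduling With Logarithmically Many Devices

### A. Routines

Take $L=1$. A *routine* is a schedule that starts at the current model $c$ and ends at a model $y$.

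*Definition 3 (Span):* A routine has *span* $\Lambda$ if, for every convex 1-smooth $f$, with or without a minimizer, and every $u$,

$$\Lambda\big(f(y)-f(u)\big)\le\langle c-y,y-u\rangle+\tfrac12\|c-y\|^2-\tfrac12\Lambda^2\|\nabla f(y)\|^2. \tag{2}$$

Taking $u=x_*$ gives $f(y)-f(x_*)\le\|c-x_*\|^2/(2\Lambda)$.

The step $y=c-\nabla f(c)$ has span 1. Indeed, smoothness and convexity give $f(y)\le f(c)-\frac12\|\nabla f(c)\|^2-\frac12\|\nabla f(y)\|^2$. Adding $f(c)-f(u)\le\langle\nabla f(c),c-u\rangle$ gives (2).

*Property 1:* For every $t\ge2$ there are $\psi_1>\dots>\psi_t=0$ such that $C_1=1$ and $C_k=\coth\frac{\psi_{k-1}-\psi_k}{2}$ satisfy

$$C_{k+1}^2=C_k^2+2+2C_k\coth\psi_k\qquad(k<t).$$

*Proof:* Given $\psi_1>0$, generate $C_{k+1}$ and $\psi_{k+1}=\psi_k-2\operatorname{arcoth}C_{k+1}$ for as long as $\psi_k>0$. Since $C_k\ge k$, all of $\psi_1,\dots,\psi_t$ are positive when $\psi_1$ is large. Decrease $\psi_1$ until one of them tends to zero, and let $k$ be the least such index. If $k<t$, then $C_{k+1}=O(\psi_k^{-1/2})$, so $\psi_{k+1}$ would already have become negative. Hence $k=t$. □

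Put $\sigma_k=\cosh\psi_k$ and $B_k=(C_k^2-1)/2$. Put $e_k=C_k/\sinh\psi_k$ for $k<t$, and $e_t=0$. Put $\theta_1=0$ and $\theta_k=\sinh\psi_k/(C_k(\sigma_{k-1}-\sigma_k))$ for $k\ge2$. Property 1 and the addition formulas give

$$B_{k+1}=B_k+1+\sigma_ke_k,\qquad(\sigma_k^2-1)e_k^2=C_k^2\qquad(k<t), \tag{3}$$

$$(\sigma_{k-1}-\sigma_k)B_k=\sigma_k+(\sigma_k^2-1)e_k,\qquad(\sigma_{k-1}-\sigma_k)C_k^2\theta_k=(\sigma_k^2-1)e_k\qquad(k\ge2). \tag{4}$$

In particular, $0\le\theta_k<1/2$ and $\theta_t=0$.

**Algorithm 1: The $t$-Join of a Routine $\mathcal A$ of Span $\Lambda$.**

Set $y_0=c$ and $V_0=\mu_1=0$. For $k=1,\dots,t$:

1. If $k\ge2$, let $\mu_k=(\sigma_{k-1}-\sigma_k)V_{k-1}$.
2. Move to $c_k=y_{k-1}-\Lambda(1-\theta_k)\mu_k$.
3. Run $\mathcal A$ from $c_k$ on the function $f+\theta_k\langle\mu_k,\cdot\rangle$. Call the result $y_k$.
4. If $k<t$, let a device download $y_k$. Write $V_k=V_{k-1}+e_k\nabla f(y_k)$.

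The vectors $V_k$ and $\mu_k$ are only notation. Each use of them is a list of uploads with nonnegative steps from the holders of $y_1,\dots,y_{k-1}$, so the join has the form (1).

If $\mathcal A$ makes $Q$ downloads, the join makes $t(Q+1)-1$. It needs at most $t-1$ extra devices. For $t=2$ it needs none, because $y_1$ is used only once, immediately.

### B. Convergence Analysis

*Lemma 1:* The $t$-join has span $C_t\Lambda$. Moreover $C_t\ge t^2/32$, and $C_t=1+\sqrt2$ when $t=2$.

*Proof:* We use only convexity and (2), so after replacing $f$ by $\Lambda f$ we may take $\Lambda=1$. Let $F_k=f(y_k)$ and $g_k=\nabla f(y_k)$, and define $p_k$ by $y_{k-1}-y_k=p_k+\mu_k$. Then $c_k-y_k=p_k+\theta_k\mu_k$, and (2) for the tilted function reads

$$F_k-f(u)\le\langle p_k,y_k-u\rangle+\epsilon_k,\qquad\epsilon_k=\tfrac12\|p_k\|^2-\tfrac12\|g_k\|^2+\theta_k\langle p_k-g_k,\mu_k\rangle. \tag{5}$$

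Taking $u=y_k$ shows that $\epsilon_k\ge0$. Convexity gives

$$F_k-f(u)\le\langle g_k,y_k-u\rangle. \tag{6}$$

For each $k$, add the following:

- (5) at $u$ with weight 1, and at $y_{k-1}$ with weight $B_k$;
- (6) at $u$ with weight $(\sigma_k-1)e_k$, and at $y_t$ with weight $e_k$;
- the inequality $0\le B_k\epsilon_k$.

By (3), the left sides sum to $\Lambda'(F_t-f(u))$, where $\Lambda'=\sum_ka_k$ and $a_k=1+(\sigma_k-1)e_k$.

For the right sides, put $\zeta_k=p_k+(\sigma_k-1)e_kg_k$, $\chi_k=\zeta_k+e_kg_k$ and $Z=\sum_k\zeta_k$. Then

$$c-y_t=Z,\qquad y_k-y_t=\sum_{j>k}\zeta_j+(\sigma_k-1)V_k.$$

The total weight on $\epsilon_k$ is $1+2B_k=C_k^2$. By (4),

$$-B_k\langle p_k,p_k+\mu_k\rangle+C_k^2\epsilon_k=\tfrac12\|p_k\|^2-\tfrac12C_k^2\|g_k\|^2-\langle\zeta_k+(\sigma_k-1)\chi_k,V_{k-1}\rangle.$$

The remaining terms are $\langle Z,y_t-u\rangle+\sum_k\langle\chi_k,y_k-y_t\rangle$. Products with distinct indices combine to $\sum_{k<j}\langle\zeta_k,\zeta_j\rangle=\frac12\|Z\|^2-\frac12\sum_k\|\zeta_k\|^2$. What is left at index $k$ is

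$$(\sigma_k-1)e_k\langle\chi_k,g_k\rangle-\tfrac12\|\zeta_k\|^2+\tfrac12\|p_k\|^2-\tfrac12C_k^2\|g_k\|^2=\tfrac12\big((\sigma_k^2-1)e_k^2-C_k^2\big)\|g_k\|^2.$$

This vanishes for $k<t$. Therefore

$$\Lambda'(F_t-f(u))\le\langle Z,y_t-u\rangle+\tfrac12\|Z\|^2-\tfrac12C_t^2\|g_t\|^2.$$

Now substitute a linear $f$ with slope $g$, and $p_k=g_k=g$. Every inequality used becomes an equality and $Z=\Lambda'g$. Hence $\Lambda'=C_t$, which proves (2).

For $t=2$, Property 1 reads $C_2^2=3+C_2+1/C_2$, so $C_2=1+\sqrt2$.

For general $t$, let $s_k=a_1+\dots+a_k$ and $r_k=\Lambda'-s_k$. Equations (3) and (4) give, for $k<t$,

$$r_k=(\sigma_k-1)B_{k+1},\qquad B_{k+1}=a_ke_k+\tfrac12a_k^2\ge s_k.$$

Since $e_k\le a_kB_{k+1}/r_k$, we get $a_k^2\ge\frac23\min(r_k,s_k)$. This also holds for $k=t$.

If $s_k\le r_k$, then $\sqrt{s_k}-\sqrt{s_{k-1}}\ge1/\sqrt6$. Otherwise $r_{k-1}\le\frac52a_k^2$, so $\sqrt{r_{k-1}}-\sqrt{r_k}\ge1/\sqrt{10}$. Summing gives $t\le(\sqrt6+\sqrt{10})\sqrt{\Lambda'}$, and so $\Lambda'\ge t^2/32$. □

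*Theorem 1:* If integers $t\ge2$ and $r\ge0$ satisfy $r(t-1)<M$ and $2Mt^r\le N$, then

$$R(N,M)\le\frac12\Big(\frac{4M}{N}\Big)^{\rho}\Big(\frac{32}{t^{2-\rho}}\Big)^{r}.$$

*Proof:* Start from one gradient step. Apply the $t$-join $r$ times and then the 2-join $q$ times, where $q$ is maximal with $2Mt^r2^q\le N$. The result uses at most $1+r(t-1)\le M$ devices and fewer than $2t^r2^q$ downloads. It therefore needs at most $N$ updates, and we pad it with zero steps. Its span is at least $(t^2/32)^r2^{\rho q}$, and $t^r2^q>N/(4M)$. □

*Corollary 1:* For every $c>0$ there is $c'>0$ such that $R(N,\lceil c\log N\rceil)\le N^{-\rho-c'}$ for large $N$. If $M/\log N\to\infty$, then $R(N,M)\le N^{-2+o(1)}$.

*Proof:* For the first claim take $t=256$, so that $t^{2-\rho}>50$, and let $r$ be a small multiple of $\log N$. For the second, discard devices so that $M\le\log^2N$. Then take $t=\lfloor M/\log_2N\rfloor$ and $r=\lfloor\log_t(N/2M)\rfloor$. □

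## VI. Limits of Scheduling With Few Devices

*Theorem 2:* For every $\delta>0$ there are $C$ and $N_0$ such that, for all $N\ge N_0$ and $M\ge1$,

$$R(N,M)\ge N^{-\rho-\delta}(\log N)^{-CM}.$$

Take $L=2$ and absorb $1/L$ into $h_k$. Call a schedule *stable* if its error is at most 1 whenever $\|x_0-x_*\|=1$. An unstable schedule has normalized error at least $1/2$, so fix a stable one.

For an interval $I=[a,b]$ of iterate indices, the *own updates* are those with $a\le d(l)\le l<b$. Let $\operatorname{own}(I)$ be their total step. Define

$$\operatorname{len}(I)=\min\sum_J\sqrt{1+\operatorname{own}(J)},$$

where the minimum is over partitions of $I$ into intervals $J$. This quantity is monotone, subadditive and at most $|I|$.

We will show that the error is at least of order $\operatorname{len}([0,N])^{-2}$, and that stability forces this length to be small.

### A. Chains and Timers

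A *chain* is a sum of *stages* $\Phi_0,\Phi_1,\dots$. Stage $i$ depends on an input coordinate $z_i$, an output coordinate $z_{i+1}$, and private coordinates. It has the form

$$\Phi(x)=\max_{\pi\ge0,\ \sum\pi_j\le1}\Big\{\sum_j\pi_jP_j(x)-\tfrac12\Big\|\sum_j\pi_jv_j\Big\|^2\Big\}, \tag{7}$$

where the *pieces* $P_j$ are affine, with slopes $v_j$ and $P_j(0)\le0$.

This is the Moreau envelope of $\max(0,\max_jP_j)$. It is nonnegative, convex and 1-smooth, with gradient $g=\sum\pi_jv_j$. Count the zero function as a piece of weight $1-\sum\pi_j$. Then a piece is *active*, meaning that it has positive weight, only if it is maximal at $x-g$. The stage is *dormant* where all $P_j\le0$; there its value and gradient vanish.

Each coordinate occurs in at most two stages, so a chain is 2-smooth, with minimum $f(0)=0$. We start at the unit vector along $z_0$.

All slopes will have nonnegative input entry and nonpositive output entry. Let $U_i(k)$ be the total amount added to $z_i$ by stage $i-1$ before iterate $k$, with $U_0\equiv1$. It is nondecreasing in $k$.

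We append stages with nondecreasing *start times*. Each stage $i\ge1$ will be dormant up to its start time, so it does not alter the run until then.

*Lemma 2 (Timer):* Let $a\le a'\le b$, $D>0$ and $\ell=\operatorname{len}([a,b])$. One can append a stage $i$ with start time $a$ that has the following property, whatever is appended later. If $U_i(a')-U_i(a)\ge D$, then at every iterate in $[a',b]$:

- its output derivative equals a fixed $-G$, where $G\ge D/(100\ell^2)$;
- its value is at least $D^2/(400\ell^2)$.

For $i=0$, the conclusion holds with $a=a'=0$ and $D=1$.

*Proof:* Put $Q=\lceil3\ell\rceil+1\le5\ell$, $G=D/(4Q^2)$ and $\gamma^2=2QG^2$. Use $Q$ private unit vectors $\mathbf e_j$ and set

$$v_j=G(\mathbf e_{\rm in}-\mathbf e_{\rm out})+\gamma\Big(\mathbf e_j-\frac1Q\sum_l\mathbf e_l\Big),\qquad P_j=\langle v_j,x\rangle-G\vartheta-j\gamma^2.$$

Here $\vartheta=U_i(a)$, or $\vartheta=0$ if $i=0$. The $v_j$ are orthogonal, each of norm $\gamma$.

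Let $\lambda_j$ be the total step applied so far along $v_j$. Let $U'\ge0$ be the amount removed from $z_{i+1}$ by the next stage. Then

$$P_j/\gamma^2=\Psi-j-\lambda_j,\qquad\Psi=G(U_i+U'-\vartheta)/\gamma^2.$$

For $i\ge1$, this shows dormancy up to time $a$. The maximizer in (7) is $\pi_j=(\nu-j-\lambda_j)_+$ for some $\nu\le\Psi$, and $\sum\pi_j=1$ if $\nu<\Psi$.

Consider an interval $J$ of an optimal partition of $[a,b]$. Let $F$ be the largest index that was active before $J$, or 0 if there is none. At any iterate of $J$ we have $\sum_{j>F}\lambda_j\le\operatorname{own}(J)$. Hence $\sum_{j>F}(\nu-j)_+\le1+\operatorname{own}(J)$. If index $F+r$ is active, then $r(r-1)/2\le1+\operatorname{own}(J)$, so $r\le3\sqrt{1+\operatorname{own}(J)}$.

Summing over $J$ shows that piece $Q$ is never active up to time $b$. Thus $\lambda_Q=0$ and $\nu\le Q$. From time $a'$ on, $\Psi\ge2Q$. Therefore $\sum\pi_j=1$ and $\Phi\ge\gamma^2(Q-\frac12)\ge Q^2G^2$. □

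A single timer gives

$$f(x_N)\ge\frac1{400\operatorname{len}([0,N])^2}. \tag{8}$$

Suppose next that a chain guarantees a rise $D$ of its last $U_i$ after some time $a$ that is no earlier than its start times, whatever is appended. Append a timer that runs from $a$ until $N$. Stability then forces

$$D\le20(N+1). \tag{9}$$

### B. Passing Through Jumps

Fix an interval $I$. From now on, updates are own updates of $I$ unless stated otherwise. The *mass* $S(a,b)$ is the total step landing in $[a,b)$. The *weight* of a set of iterates is the total step born there.

*Definition 4 (Jump):* Given $1\le w\le m$, a *jump* consists of times $k<k^\circ\le k'$ in $I$ with two properties.

- The updates in flight at $k$, those with $d(l)\le k\le l$, have total step $b\ge m/2$. They land before $k^\circ$, and each satisfies $S(d(l),k)\le w$.
- The iterates strictly between $k$ and $k'$ have weight at most $w$. All updates born before $k^\circ$ land before $k'$.

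Jumps $1,\dots,q$ are *separated* if the updates in flight at $k_{i+1}$ are born at or after $k_i'$. Write $s_i=S(k_i',k_{i+1})$.

*Lemma 3:* For each $\epsilon\in(0,\frac12)$ there is $C_1$ such that, if $m\ge C_1w$, any $q\ge2$ separated jumps satisfy

$$b_1\prod_{i=1}^{q-1}\frac{(1-\epsilon)b_{i+1}}{s_i+m}\le4000(N+1)^3.$$

*Proof:* Stage 0 is a timer for $[0,k_1]$. Stage $i\ge1$ will start at $k_i$. We maintain numbers $\vartheta_i\ge0$ and $D_i>0$ such that:

(a) $U_i(k_i)\le\vartheta_i$, and $U_i(k_i^\circ)\ge\vartheta_i+D_i$ whatever is appended later.

(b) For $i\ge2$, the output derivative of stage $i-1$ vanishes wherever $z_i\ge\vartheta_i$.

Initially $\vartheta_1=U_1(k_1)$ and $D_1=b_1/(100(N+1)^2)$.

Updates that are not own do no harm. Those born before $I$ find all stages $i\ge1$ dormant, so among $z_1,z_2,\dots$ they can only raise $z_1$. Those landing after $I$ can only increase the $U_i$ later.

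Choose $J$ with $\alpha=\pi/(2J+2)\le\epsilon/6$. Put

$$v_j=(1-\alpha^2)^j(\cos j\alpha,\,-\sin j\alpha)\qquad(0\le j\le J).$$

Since $1-\alpha^2<\cos\alpha$, there is $\eta\in(0,1]$ with $\langle v_{j-1}-v_j,v_l\rangle\ge\eta$ for $1\le j\le J$ and $l\le j$. Also $\langle v_J,v_l\rangle\ge0$ for all $l$. Let $R_j=w(10/\eta)^{J+1-j}$ for $1\le j\le J+1$.

To build stage $i$, write $s=s_i$, $X=(z_i-\vartheta_i)/G$ and $Y=z_{i+1}/G$. The stage will be $G^2\phi(X,Y)$, with $\phi$ of the form (7).

Call the iterates in $(k_i,k_i')$ *early*, and those in $[k_i',k_{i+1}]$ *regular*. Before $k_{i+1}$, the stage acts through a total step of at most $w+s$. All entries of the slopes of $\phi$ will be at most 1 in absolute value. Hence

$$X\ge D_i/G-w-s,\qquad Y\le w+s\qquad\text{on }[k_i^\circ,k_{i+1}]. \tag{10}$$

*Case 1: $i=1$ or $s<R_1$.* Take $G=D_i/(2s+5w)$ and the single piece $X-Y$. By (10), $X-Y>2$ at regular iterates, so $\nabla\phi=(1,-1)$ there.

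Let $Y^*$ be the value of $Y$ at $k_{i+1}$, and add the piece $X-Y^*-2$. It is inactive up to $k_{i+1}$, so that part of the run is unchanged. Where $Y\ge Y^*+4$, it makes the first piece inactive. Thus (a) and (b) hold with

$$\vartheta_{i+1}=G(Y^*+4),\qquad D_{i+1}=G(b_{i+1}-4).$$

For large $C_1$, this gives $D_{i+1}/D_i\ge(1-\epsilon)b_{i+1}/(s+m)$ when $s<R_1$. For $i=1$ it gives at least half of that.

*Case 2: $i\ge2$ and $s\ge R_1$.* Take $G=D_i/(s+m)$ and pieces $P_j(y)=\langle v_j,y\rangle-c_j$, where $y=(X,Y)$ and $c_j\ge0$.

By (10), $X\ge m-w$ on $[k_i^\circ,k_{i+1}]$. So (b) and Definition 4 show that only stage $i$ moves $y$ between $k_i'$ and $k_{i+1}$. Parametrize this motion by mass as $y(t)$, $0\le t\le s$, interpolating linearly within updates.

Put $T_j=s-R_j$ and $\Delta_j=P_{j-1}-P_j$. If $\Delta_j>1$, piece $j$ is inactive. If $\Delta_j<-1$, piece $j-1$ is inactive.

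*Choice of offsets.* Given $c\ge0$, run the schedule. Define $\hat c$ as the offsets for which the resulting path would satisfy

$$\Delta_j(y(T_j))=3w\quad(1\le j\le J),\qquad P_J(y(s))=3w. \tag{11}$$

Telescoping gives

$$|\hat c_j-\langle v_j,y(s)\rangle|\le\Xi:=(J+1)(3w+R_1). \tag{12}$$

The map $c\mapsto\hat c+\max_j(-\hat c_j)_+\mathbf 1$ is continuous. It sends the nonnegative orthant into a bounded subset of itself, because all stages have bounded gradients. Take a fixed point, which exists by Brouwer's theorem. At this point the first $J$ conditions in (11) hold.

We claim that piece $j\ge1$ is inactive at regular iterates with $t\le T_j$. Argue downward from $j=J$. Up to $T_j$, updates born at regular iterates have gradients in $\operatorname{conv}(0,v_0,\dots,v_j)$, so they cannot increase $\Delta_j$. Updates born early change it by at most $w$ in total. Hence $\Delta_j\ge2w>1$ on $[0,T_j]$, proving the claim.

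It follows that $Y(s)\le w+R_1$. Since $X(s)\ge m-w$, for large $C_1$ we have $\langle v_j,y(s)\rangle\ge\Xi$ for every $j$. By (12), $\hat c\ge0$. Thus $c=\hat c$, and all of (11) holds.

*The gradient used by the jump.* The same monotonicity argument gives $P_J\ge2w$ on $[0,s]$. So the zero piece is inactive at regular iterates. Apart from updates born early, $\Delta_j$ therefore falls at rate at least $\eta$ on $[T_j,T_{j+1}]$. Afterwards it rises at rate at most 1. For $t\ge s-w$,

$$\Delta_j(y(t))\le3w-\eta(R_j-R_{j+1})+2w+R_{j+1}\le-3w\qquad(1\le j\le J).$$

Consequently, every update in flight at $k_{i+1}$ uses $\nabla\phi=v_J$. The output entry of $v_J$ has magnitude at least $1-3\alpha$.

*Shut-off.* By (12), for $j\ge1$, every $X$, and every $Y\ge Y(s)$,

$$P_j\le\max(P_0,0)+2\Xi-\tfrac12(Y-Y(s))\sin\alpha.$$

So pieces $1,\dots,J$ are inactive wherever $Y\ge Y(s)+\Xi'$, with $\Xi'=5\Xi/\sin\alpha$. Since $v_0=(1,0)$, conditions (a) and (b) hold with

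$$\vartheta_{i+1}=G(Y(s)+\Xi'),\qquad D_{i+1}=G\big((1-3\alpha)b_{i+1}-\Xi'\big).$$

Here $\Xi'$ is a constant times $w$. For large $C_1$, we get $D_{i+1}/D_i\ge(1-\epsilon)b_{i+1}/(s+m)$.

Finally, apply (9) to $D_q$. □

### C. Selecting Jumps

Given $\beta_1,\dots,\beta_{n-1}\ge0$, write $\sigma(i,j)=j-i+\sum_{i<l<j}\beta_l$. For $T=\{i_1<\dots<i_q\}$, with $i_0=0$ and $i_{q+1}=n$, define

$$\operatorname{cost}(T)=c^q\,\frac{\prod_{r=0}^q\sigma(i_r,i_{r+1})}{\prod_{r=1}^q\beta_{i_r}}\in(0,\infty].$$

*Lemma 4:* Let $p'>\rho$ and $c=2^{p'/\rho-1}$. Every set of minimum cost has cost at most $n^{p'}$, and each of its gaps satisfies $\sigma(i_r,i_{r+1})\le n^{p'}$.

*Proof:* *A scalar inequality.* We first show, for $x,y\in[0,1]$, that

$$x+y+cxy\ge1\ \Longrightarrow\ x^{1/p'}+y^{1/p'}\ge1. \tag{13}$$

Begin with $c=1$ and $p'=\rho$, and put $\nu=1/\rho$. It suffices to take $y=(1-x)/(1+x)$ with $0\le x\le x_0=\sqrt2-1$. The function $x^\nu+y^\nu$ equals 1 at both ends. Its derivative has the sign of

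$$\omega(x)=(\nu-1)\log(x/y)+2\log(1+x)-\log2.$$

We have $\omega(0^+)=\infty$ and $\omega(x_0)=0$. Also

$$x(1-x^2)\,\omega'(x)=-(1-\nu)+2\nu x-(1+\nu)x^2,$$

which is concave, negative at 0 and positive at $x_0$. So $\omega$ is first positive and then negative. This proves the base case.

For general $p'$, suppose that $x\le y$ violate the conclusion of (13). Then $X=x^{\rho/p'}$ and $Y=y^{\rho/p'}$ satisfy $X+Y+XY<1$ by the base case. Moreover $X<1/2$, which gives $X\ge cx$. Since $Y\ge y$, the hypothesis of (13) fails.

*The cost bound.* Use induction on $n$; the case $n=1$ is trivial. Splitting at $k$ bounds the minimum cost by $cn^{2p'}/\beta_k$. Hence some $\beta$ maximizes the minimum cost. Fix it, and call the maximum $U$.

Adding $k$ to a set in which its neighbors are $i$ and $j$ multiplies the cost by

$$\frac{c}{\beta_k}\cdot\frac{xy}{x+y+\beta_k},\qquad x=\sigma(i,k),\quad y=\sigma(k,j).$$

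This factor strictly increases with $x$ and with $y$. Therefore minimizers are closed under intersection, and no two nonempty minimizers are disjoint.

Some minimizer is nonempty, since otherwise increasing $\beta_1$ would increase $U$. A smallest nonempty minimizer $A$ is then contained in every nonempty minimizer. The empty set is also a minimizer, since otherwise decreasing $\beta_k$ for some $k\in A$ would increase $U$.

If $A$ had two elements, we could perturb their two $\beta$'s to raise the sum and lower the product. This would raise the cost of every minimizer, which is impossible. Thus $A=\{k\}$.

With $x=\sigma(0,k)$ and $y=\sigma(k,n)$, we now have $U=x+y+\beta_k=cxy/\beta_k$. No further selection lowers the cost on either side of $k$. By induction, $x\le k^{p'}$ and $y\le(n-k)^{p'}$. Applying (13) to $x/U$ and $y/U$ gives $U\le n^{p'}$.

Finally, within any gap of a minimizer the empty selection is optimal. The cost bound applied to that gap gives the second claim. □

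### D. Removing One Device

For $I=[a,b]$ with $a<b$, put $t_0=a$. Let $t_{j+1}$ be the least integer above $t_j$ such that all own updates born at or before $t_j$ land before $t_{j+1}$. Stop on reaching $b$.

*Window* $j$ consists of the iterates $W_j=[t_{j-1}+1,t_j]$ and the updates landing in $[t_{j-1},t_j)$. For $j\ge2$, these updates are born after $t_{j-2}$.

*Lemma 5:* For each $p\in(\rho,2)$ there is $C$ such that, for large $N$ and every such $I$,

$$\operatorname{len}(I)^{2/p}\le(\log N)^C\,X,\qquad X=\sum_j\operatorname{len}(W_j)^{2/p}.$$

*Proof:* Fix $p'\in(\rho,p)$ and take $c$ from Lemma 4. Fix $\epsilon\in(0,\frac12)$ with $(1-\epsilon)c>1$, and take $C_1\ge4$ from Lemma 3. Let $K$ be a large fixed power of $\log N$, rounded up, and put $B=18K^{p'}$.

An *$m$-cell* is either a single window or a range of consecutive windows with total mass at most $m$. Let $E(m)$ be the least number of $m$-cells that partition the windows. We claim that, for $m\ge1$,

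$$E(Bm)\le O(\log^2N)\Big(\frac{E(m)}K+X\Big(\frac{K^3}m\Big)^{1/p}+1\Big). \tag{14}$$

Call a window *large* if $\operatorname{len}(W_j)^2>m/K^3$. There are at most $X(K^3/m)^{1/p}$ large windows. Make a single cell of each window within distance 5 of a large window or of either end of $I$.

Cut the remaining windows into *stretches*, each meeting at most $K$ cells of an optimal $m$-partition. It suffices to split each stretch into $O(\log^2N)$ cells at level $Bm$. If a stretch exists, then $m\ge K^3$, so $w=m/C_1\ge1$.

Call a window of the stretch *heavy* if its mass exceeds $m$. There are at most $K$ of these. For a heavy window $j$, let $k$ be the last time with $S(t_{j-3},k)\le w$. Then $t_{j-3}\le k<t_j$. Call $j$ *double* if the iterates in $(k,t_{j+4}]$ have weight greater than $w$.

*Step 1: A stretch has $O(\log N)$ double windows.* Take $q$ double windows whose indices are at least 9 apart. Begin with a timer from time 0 through the first of them. At each such window $j$, append two timers:

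- one with $(a,a',b)=(t_{j-3},\,k+1,\,t_{j+4})$;
- one with $(a,a',b)=(k+1,\,t_{j+5},\,t_{j'})$, where $j'$ is the next chosen window.

At the last chosen window, append only the first timer.

Each of these timers receives a rise of at least $w$ times its predecessor's $G$. For the first, the rise comes from the updates landing in $[t_{j-3},k]$, which are born after $t_{j-4}$. For the second, it comes from the updates born in $(k,t_{j+4}]$.

Their squared lengths are at most $64m/K^3$ and $2(K+2)^2m$, respectively. By Lemma 2, the pair multiplies $G$ by $\Omega(K/C_1^2)\ge2$. Now (9) gives $2^q=O(N^3)$.

Make each double window a single cell. This leaves $O(\log N)$ *runs* of consecutive windows.

*Step 2: Heavy windows in a run give jumps.* Let $j$ be heavy and not double. Then $k>t_{j-2}$, since otherwise all of its mass would be born in $(k,t_j)$.

The updates in flight at $k$ are therefore born after $t_{j-3}$, and they land before $t_{j+1}$. They carry all but $2w$ of the mass of windows $j$ and $j+1$. Hence $(k,t_{j+1},t_{j+2})$ is a jump.

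Windows $j+2$, $j+3$ and $j+4$ have mass at most $w$. Scan the run from the left, listing the jump of each heavy window $j$ unless that of $j-1$ was listed. The listed indices differ by at least 5, so the jumps are separated.

*Step 3: Each run needs $O(\log N)$ cells.* The mass of the run outside the listed jumps is at most $Km$. Insert dummy jumps of size zero so that at most $m$ of this mass lies between neighbors, and at most $m$ lies at either end. This gives $n-1$ items with $n\le3K$.

Apply Lemma 4 with $\beta_l=b_l/(2m)$. Suppose the minimizer selects $q\ge2$ jumps. Between consecutive selected jumps, $s+m\le2m\sigma$. The cost bound and Lemma 3 then give

$$\frac{((1-\epsilon)c)^q}{(3K)^{p'}}\le4000(N+1)^3.$$

Thus $q=O(\log N)$.

For each selected jump, coming from window $j$, make single cells of windows $j-1$, $j$ and $j+1$. By the gap bound in Lemma 4, each remaining range has mass at most $2m(3K)^{p'}\le Bm$. This proves (14).

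*Iteration.* Since $p'<p$, we can choose $K$ so that the factor $O(\log^2N)B^{1/p}/K$ is at most $1/2$. Put $Y_s=E(B^s)B^{s/p}/X$, so that $Y_0\le1$. While $B^s\le X^p$, (14) gives

$$Y_{s+1}\le\tfrac12Y_s+(\log N)^{O(1)}.$$

At the first $s$ with $B^s>X^p$, we therefore have $E(B^s)\le(\log N)^{O(1)}$. Each of these cells has squared length at most $1+BX^p$. Subadditivity of the length finishes the proof. □

*Proof of Theorem 2:* We may assume $\delta<1/2$. Put $p=\rho+\delta$. Let $M(I)$ be the largest number of copies held at one time, counting only own updates of $I$. We prove by induction on $M(I)$ that

$$\operatorname{len}(I)^{2/p}\le|I|\,(\log N)^{CM(I)}. \tag{15}$$

If $M(I)=0$, then $\operatorname{len}(I)=1$. Otherwise, form the windows of $I$.

A window with one iterate has $M(W_j)=0$. For any longer window, the minimality of $t_j$ gives an own update born at or before $t_{j-1}$ that lands at $t_j-1$. Its copy is held at all times in $[t_{j-1},t_j-1]$, and no own update of $W_j$ uses it. Hence $M(W_j)\le M(I)-1$ for every $j$.

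Lemma 5 and the induction hypothesis now give (15). Apply (15) to $[0,N]$, use (8), and enlarge $C$. □

### E. Energy Consumption

*Corollary 2:* Suppose each update costs energy between two positive constants. Let $\mathcal E(\varepsilon,M)$ be the least energy with which a schedule (1) guarantees normalized error $\varepsilon$. As $\varepsilon\to0$,

$$\mathcal E(\varepsilon,M)=\begin{cases}\varepsilon^{-1/\rho+o(1)},& M=o\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big),\\[2pt] \varepsilon^{-1/2+o(1)},& M=\omega(\log(1/\varepsilon)).\end{cases}$$

*Proof:* The first line follows from Theorem 2 and from Theorem 1 with one device and $r=0$. The second follows from Corollary 1 and the $\Omega(N^{-2})$ bound given by (8). □

## VII. Discussion

*What remains open.* The two thresholds differ by a factor $\log\log N$, and we do not determine the exact exponent at $M=c\log N$. Theorem 2 covers protocols with one upload per download, such as that of [1]. Theorem 1 needs repeated uploads or a cached gradient for each device, so for single uploads we prove only the lower threshold.

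*The scope of the model.* The lower bound extends to heterogeneous data, because identical local objectives are a special case. It also covers each fixed schedule produced by a trace of application arrivals. It does not cover negative steps or decisions that depend on gradient values, such as the gradient-gap feedback in [1]. The upper bound assumes a common objective and exact gradients. A server with an explicit momentum buffer reaches $N^{-2}$ with one device; our results concern what staleness can do without such a buffer.

## VIII. Conclusion

For predetermined nonnegative schedules with exact gradients of a smooth convex objective, the number of devices decides whether staleness can replace momentum. With $o(\log N/\log\log N)$ devices, no choice of lags improves the single-device exponent. With $\omega(\log N)$ devices and repeated uploads, scheduling alone attains the optimal first-order exponent.

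## References

[1] C. Wang and H. Wu, "Energy optimization for federated learning on consumer mobile devices with asynchronous SGD and application co-execution," *IEEE Trans. Mobile Comput.*, 2024.

[2] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," in *Proc. Allerton Conf.*, 2016.

[3] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," in *Proc. ALT*, 2020.

[4] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638.

[5] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," arXiv:2603.26231.

[6] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444.

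[7] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," arXiv:2106.04159.

[8] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, 1983.

[9] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] J. Altschuler and P. Parrilo, "Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization," *Math. Program.*, 2025.

[11] Z. Zhang and R. Jiang, "Accelerated gradient descent by concatenation of stepsize schedules," arXiv:2410.12395.

[12] B. Grimmer, K. Shu, and A. L. Wang, "Composing optimized stepsize schedules for gradient descent," 2025.

[13] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418.

[14] M. Jung, H. Cho, and C. Yun, "Stronger lower bounds for (non-)anytime acceleration of gradient descent," arXiv:2609.04032.

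[15] Y. Ye and K. Liu, "Silver rate is (almost) optimal for gradient descent," arXiv:2609.09152.

[16] Y. Jeong and Y. Hong, "Silver rate is sharp for gradient descent," arXiv:2611.30100.

[17] H. Kim, E. K. Ryu, and S. Das Gupta, "A domain-specific harness for end-to-end automation of optimization research," arXiv:2608.07407.

[18] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," in *Proc. NeurIPS*, 2015.

[19] Y. Drori, "The exact information-based complexity of smooth convex minimization," *J. Complexity*, 2017.
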